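\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem*{mainresult}{Main Result}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Exact Finite-Size Analysis of $l_1$-Recovery\\ with Bi-Orthogonal Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted $l_1$-recovery of a sparse vector from $\vm y=[\vm O_1\;\vm O_2]\vm x$ is studied, where $\vm O_1,\vm O_2$ are independent $M\times M$ Haar orthogonal matrices. We give an exact formula for the probability of recovery at finite $M$, for arbitrary block sparsities and weights. From it we derive the critical densities, a Gaussian transition profile with explicit variance and error $O(M^{-1/2})$, and the exact error exponents on both sides of the transition. The analysis is rigorous. It shows that the known replica prediction for the threshold is correct when the two blocks have equal densities, and strictly too optimistic in every other case.
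\end{abstract}

\section{Introduction}

In the sparse representation (SR) problem, a vector $\vm x\in\R^N$ with few non-zero entries is to be identified from $M<N$ equations $\vm y=\vm D\vm x$. The usual tractable method is $l_1$-minimization. When $\vm D$ has independent and identically distributed (IID) Gaussian entries, much more than its threshold is known. Polytope angles give the probability of recovery at every finite size \cite{AS,Donoho,StojnicF}, the transition has a Gaussian profile \cite{GNP}, and the exponential rates of success and failure have been computed \cite{Donoho,StojnicL}. These results rest on the null space of $\vm D$ being uniformly distributed.

That property fails for the \emph{bi-orthogonal SR setup}
\begin{equation}\label{eq:model}
\vm y=\vm D\vm x=\vm O_1\vm x_1+\vm O_2\vm x_2,
\end{equation}
where $\vm O_1,\vm O_2$ are independent Haar orthogonal $M\times M$ matrices. Coherence bounds for pairs of bases \cite{DH,EB} reach only $O(\sqrt M)$ non-zero entries. Vehkaper\"a \emph{et al.} \cite{V} used the non-rigorous replica method to predict the threshold for \eqref{eq:model} as $M\to\infty$, and found that it depends on how the non-zero entries are divided between the blocks. The calculation was extended to more blocks in \cite{KVC}.

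On the rigorous side, conic integral geometry \cite{MT,ALMT} treats a constrained program in which $\|\vm x_2\|_1$ is given to the decoder. That program corresponds to the best choice of weights for the two blocks, and its analysis does not determine the performance of prescribed weights. Chen \emph{et al.} \cite{Chen} recently proved that many dictionaries, including \eqref{eq:model}, have the Gaussian threshold for a uniformly random support. This settles the location of the threshold for equal block densities.

Here we obtain \emph{the exact probability of recovery for \eqref{eq:model} at finite size}, and from it the threshold, the transition profile and the error exponents. To our knowledge, the finite-size formula, the profile and the exponents had not even been predicted. We also find that \emph{the threshold of \cite{V} has to be corrected whenever the block densities differ}. Summing over the possible optimal faces, and splitting the exponent into one combinatorial and two geometric terms, follows the Gaussian theory \cite{AS,Donoho}. The new ingredient is a closed form for the distribution of the norm of the dual certificate (Lemma~\ref{lem:matrix}).

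\section{Problem Setting}

Let $\vm x_i$ be fixed with $K_i$ non-zero entries, and put $\rho_i=K_i/M$. Given weights $w_1,w_2>0$, let $P_M$ be the probability that $\vm x$ is the unique solution of
\begin{equation}\label{eq:l1}
\min_{\tilde{\vm x}}\; w_1\|\tilde{\vm x}_1\|_1+w_2\|\tilde{\vm x}_2\|_1
\quad\text{s.t.}\quad \vm D\tilde{\vm x}=\vm y .
\end{equation}
The setting of \cite{V} has $w_1=w_2=1$ and binomial $K_i$, and is covered by conditioning on $\vm x$.

Almost surely all square submatrices of $\vm O=\vm O_1^\tr\vm O_2$ are invertible, so any $M$ columns of $\vm D$ are linearly independent. Recovery is trivial if $K_1+K_2=0$ and impossible if $K_1+K_2>M$. We therefore assume $1\le K_1+K_2\le M$, and also $M\ge3$. By invariance, we may take the non-zero entries of $\vm x_i$ to be positive and to come first. Define
\begin{equation}\label{eq:tstar}
t_\star=\max_{\vm f\in\ker\vm D\setminus\{\vm 0\}}
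\frac{-\sum_i w_i\sum_{l\le K_i}f_{il}}{\sum_i w_i\sum_{l>K_i}|f_{il}|}.
\end{equation}
Taking directional derivatives in \eqref{eq:l1} gives $P_M=\Pp(t_\star<1)$. In the next section we find the whole distribution of $t_\star$.

In the \emph{large system limit}, $M\to\infty$, the weights are fixed, and $(\rho_1,\rho_2)$ converges to a point of
\[
\mathcal R=\{\rho_1,\rho_2\ge0:\ 0<\rho_1+\rho_2<1\}.
\]
We write $i'=3-i$, $Q$ for the standard Gaussian tail function, and $H$ for the binary entropy in nats.

\section{Analysis}

\subsection{Finite-Size Variables}

Let $a_1+a_2=M+1$ be integers with $K_i\le a_i\le M$, and put $j_i=M-a_i$. Draw $\vm n_i$ independently and uniformly from the unit spheres of $\R^{a_i}$, and set
\begin{equation}
\xi_i=\frac{w_i}{\sqrt M}\sum_{l\le K_i}n_{il},\qquad
\zeta_i=\frac{w_i}{\sqrt M}\sum_{l>K_i}|n_{il}|,\qquad
t=-\frac{\xi_1+\xi_2}{\zeta_1+\zeta_2}.
\end{equation}
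The numbers $p_i=\xi_i+t\zeta_i$ satisfy $p_1=-p_2=:p$. Let
\[
L_i(\lambda)=w_i^2\big[\rho_i+(\lambda-\rho_i)t^2\big],\qquad Y_i=L_i(a_i/M)-p^2\ge0 .
\]
Given $(\vm n_1,\vm n_2)$, draw $q\ge\max_iY_i$ with distribution function
\begin{equation}\label{eq:F}
F(r)=\Big(1-\frac{Y_1}{r}\Big)^{j_1/2}\Big(1-\frac{Y_2}{r}\Big)^{j_2/2},\qquad r>\max_iY_i,
\end{equation}
and put $X_i=q-Y_i$. Finally, let $U_j(r)$ be the fraction of the sphere of radius $\sqrt r$ in $\R^j$ that lies in $[-1,1]^j$, with $U_0=1$.

\subsection{Scalar Equations and Rate Function}

Consider a single coordinate of block $i$, whose type is \emph{on} with probability $\rho_i$ and \emph{off} otherwise. Let $z\sim\mathcal N(0,s)$ be independent of the type, and let $t>0$. Put $u=w_i$ for type on, let $u$ be the projection of $z$ on $[-w_it,w_it]$ for type off, and set $h=z-u$. With $\E_i$ denoting expectation in this model, define
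\begin{align*}
\delta_i(s,t)&=\E_i\ind\{h\ne0\}=\rho_i+2(1-\rho_i)Q(w_it/\sqrt s),\\
d_i(s,t)&=\E_ih^2=\rho_i(s+w_i^2)+(1-\rho_i)\E(|z|-w_it)_+^2 .
\end{align*}
The symbols $\Var_i$ and $\Cov_i$ denote variance and covariance \emph{given the type}, averaged over the type. Block $i$ is always evaluated at $s=s_i$.

\begin{lemma}\label{lem:scalar}
For $(\rho_1,\rho_2)\in\mathcal R$, the equations
\begin{equation}\label{eq:fp}
\delta_1+\delta_2=1,\qquad d_i=\delta_i^2\,(s_1+s_2),\quad i=1,2,
\end{equation}
have exactly one positive solution $(s_1,s_2,t_0)$. It is smooth in $(\rho_1,\rho_2)$, and $t_0$ is strictly increasing in each $\rho_i$.
\end{lemma}

At this solution, put
\begin{equation}\label{eq:sigma}
\gamma=-\sum_i\frac{\partial_td_i}{\delta_i}>0,\qquad
\sigma^2=\frac1{\gamma^2}\bigg[\sum_i\frac{\Var_i(h^2)}{\delta_i^2}-2(s_1+s_2)^2\bigg].
\end{equation}

To describe the exponents, let $\omega=(\lambda,p,q,t)$ with $\lambda\in[\rho_1,1-\rho_2]$, $p\in\R$ and $q,t>0$. Write $\lambda_1=\lambda$, $\lambda_2=1-\lambda$, $p_1=-p_2=p$, $R=p^2+q$ and $X_i=R-L_i(\lambda_i)$. Define
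\begin{align*}
\mathsf A_i&=\inf_{\theta\in\R}\Big\{(1-\lambda_i)\log\int_{-w_it}^{w_it}\e^{\theta u^2}\dd u-\theta X_i\Big\},\\
\mathsf B_i&=\inf_{\theta\in\R,\,\vartheta>0}\Big\{\rho_i\log\int_\R\e^{\theta w_ih-\vartheta h^2}\dd h
+(\lambda_i-\rho_i)\log\int_\R\e^{\theta w_it|h|-\vartheta h^2}\dd h-\theta p_i+\vartheta\Big\},\\
\mathsf C_i&=(1-\rho_i)H\Big(\frac{1-\lambda_i}{1-\rho_i}\Big),
\end{align*}
and
\begin{equation}\label{eq:J}
J(\omega)=\log(2\pi\e)+H(\lambda)+\tfrac12\log q-\sum_i(\mathsf A_i+\mathsf B_i+\mathsf C_i).
\end{equation}

\begin{mainresult}
For the setup \eqref{eq:model}--\eqref{eq:tstar}, the following statements hold.

\emph{(a) Exact law.} Almost surely $t_\star>0$, and for every Borel set $\mathcal T\subset(0,\infty)$,
\begin{equation}\label{eq:exact}
\Pp(t_\star\in\mathcal T)=2\sum_{\substack{a_1+a_2=M+1\\K_i\le a_i\le M}}
\binom{M-K_1}{j_1}\binom{M-K_2}{j_2}\,
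\E\bigg[\ind\{t\in\mathcal T\}\prod_{i=1}^2U_{j_i}\Big(\frac{MX_i}{w_i^2t^2}\Big)\bigg].
\end{equation}
The choice $\mathcal T=(0,1)$ gives $P_M$.

\emph{(b) Transition profile.} We have $\sigma>0$. In the large system limit, the total variation distance between the law of $t_\star$ and $\mathcal N(t_0,\sigma^2/M)$ is $O(M^{-1/2})$, where $t_0$ and $\sigma$ are evaluated at $\rho_i=K_i/M$. In particular,
\begin{equation}\label{eq:profile}
P_M=Q\big(\sqrt M\,(t_0-1)/\sigma\big)+O(M^{-1/2}),
\end{equation}
and the critical densities are given by \eqref{eq:fp} with $t=1$.

\emph{(c) Error exponents.} In the large system limit, with $J$ and $t_0$ evaluated at the limiting densities,
\begin{equation}\label{eq:exponent}
-\frac1M\log\min\{P_M,1-P_M\}\;\longrightarrow\; I:=\inf_{\lambda,p,q}J(\lambda,p,q,1)\in[0,\infty].
\end{equation}
If $t_0<1$, then $I>0$ is the exponent of failure. If $t_0>1$, then $I>0$ is the exponent of success.
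\end{mainresult}

Part (a) is proved in Appendix~\ref{app:matrix}, and parts (b) and (c) in Appendix~\ref{app:limit}.

For $w_1=w_2=1$, eliminating the Lagrange multiplier from the Main Result of \cite{V} gives the predicted critical condition: for some $\hat\chi_1,\hat\chi_2>0$,
\begin{equation}\label{eq:replica}
\delta_1(\hat\chi_1,1)=\delta_2(\hat\chi_2,1)=\tfrac12,\qquad
\hat\chi_1+\hat\chi_2=2\sum_id_i(\hat\chi_i,1).
\end{equation}

\begin{corollary}
Let $w_1=w_2=1$, and let $(\rho_1,\rho_2)\in\mathcal R$ satisfy \eqref{eq:replica}. If $\rho_1=\rho_2$, then $t_0=1$. If $\rho_1\ne\rho_2$, then $t_0>1$, so $P_M$ decays exponentially at the predicted critical point and in a neighborhood of it.
\end{corollary}

Lemma~\ref{lem:scalar} and the Corollary are proved in Appendix~\ref{app:scalar}.

\begin{remark}
The two blocks of any null vector of $\vm D$ have equal norms. The calculation in \cite[App.~A]{V} starts from two constraints on the replica covariances, but keeps only one as the number of replicas tends to zero. The omitted constraint is the equality of the mean square errors of the two blocks, which appears to explain the discrepancy.
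\end{remark}

\subsection{Numerical Examples}

Let $w_1=w_2=1$ and $\rho=(\rho_1+\rho_2)/2$. The decimals below are numerical evaluations of \eqref{eq:fp} and \eqref{eq:sigma}, and are not used in the proofs.

For $\rho_1=\rho_2$, the critical density is the Gaussian value $\rho_c\approx0.1928$. For $\rho_1=0$ we find $s_1\approx1.973$, $s_2\approx0.435$, $\delta_1\approx0.4765$ and $\rho_c\approx0.2263$, against the replica value $0.2267$. The correction is of the order of the precision of the simulations in \cite{V}, and the gain over Gaussian dictionaries observed there remains. Near the threshold, \eqref{eq:profile} takes the form
\[
P_M\approx Q\Big(\frac{K_1+K_2-2M\rho_c}{\kappa\sqrt M}\Big),
\]
with $\kappa\approx0.45$ for $K_1=K_2$ and $\kappa\approx0.24$ for $K_1=0$. Placing the support in one block thus also makes the transition almost twice as sharp.

\section{Conclusions and Discussion}

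Weighted $l_1$-recovery with a bi-orthogonal dictionary has been solved exactly at finite size. The solution determines the location, shape and tails of the transition, and replaces the replica condition \eqref{eq:replica} by \eqref{eq:fp}. The proof uses the Haar distribution and the presence of exactly two blocks. Finite-size laws for more blocks, and the transition profile for deterministic pairs of bases, are not addressed here.

\appendices

\section{Matrix Integration}\label{app:matrix}

We use the following fact \cite{Eaton,Jiang}. For $j+k\le M$, a $j\times k$ block $\vm Z$ of a Haar orthogonal $M\times M$ matrix has density proportional to $\det(\vm I-\vm Z^\tr\vm Z)^{(M-j-k-1)/2}$ on the operator-norm unit ball. For $j+k=M-1$ the block is therefore \emph{uniform} on that ball.

\begin{lemma}\label{lem:matrix}
Let $\vm D_i$ consist of $a_i$ fixed columns of $\vm O_i$, where $a_1+a_2=M+1$. Let $(\vm n_1,\vm n_2)$, with $\|\vm n_i\|=1$, span the kernel of $[\vm D_1\;\vm D_2]$, the overall sign being chosen by a fair coin. Then $\vm n_1,\vm n_2$ are independent and uniform.

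Let $\vm b_i\in\R^{a_i}$ be functions of $(\vm n_1,\vm n_2)$ with $\vm b_1^\tr\vm n_1=-\vm b_2^\tr\vm n_2=\sqrt M\,p$, and let $\vm v$ be the unique solution of $\vm D_i^\tr\vm v=\vm b_i$, $i=1,2$. Given $(\vm n_1,\vm n_2)$, the variable $q=\|\vm v\|^2/M-p^2$ has the distribution \eqref{eq:F} with $Y_i=\|\vm b_i\|^2/M-p^2$.
\end{lemma}

\begin{proof}
The matrix $\vm W=\vm D_1^\tr\vm D_2$ is an $a_1\times a_2$ block of $\vm O$, and the complementary block has size $j_1\times j_2$ with $j_1+j_2=M-1$. By orthogonality, the singular values of $\vm W$ are $1$ and those of the complementary block. The law of $\vm W$ is invariant under left and right orthogonal transformations, so it is determined by the law of its singular values. Hence
\[
\vm W=-\vm n_1\vm n_2^\tr+\vm Z,
\]
where $\vm n_1,\vm n_2$ are independent and uniform and, given them, $\vm Z$ is uniform on the contractions $\vm n_2^\perp\to\vm n_1^\perp$. These spaces have dimensions $j_1$ and $j_2$, respectively.

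Let $\vm v'=\vm v-\sqrt Mp\,\vm D_1\vm n_1$. Then $\|\vm v'\|^2=Mq$, and $\vm c_i=\vm D_i^\tr\vm v'/\sqrt M$ lies in $\vm n_i^\perp$ with $\|\vm c_i\|^2=Y_i\le q$. The inequality $q\le r$ says that $\vm I-\vm v'\vm v'^\tr/(Mr)\succeq0$. Since $[\vm D_1\;\vm D_2]$ is onto, this is equivalent to
\[
\begin{bmatrix}
\vm I-\vm c_1\vm c_1^\tr/r&\vm Z-\vm c_1\vm c_2^\tr/r\\
\vm Z^\tr-\vm c_2\vm c_1^\tr/r&\vm I-\vm c_2\vm c_2^\tr/r
\end{bmatrix}\succeq0
\quad\text{on }\vm n_1^\perp\oplus\vm n_2^\perp .
\]
For $r>\max_iY_i$, this holds exactly when
\[
\vm Z=\vm c_1\vm c_2^\tr/r+(\vm I-\vm c_1\vm c_1^\tr/r)^{1/2}\vm Z'(\vm I-\vm c_2\vm c_2^\tr/r)^{1/2}
\]
for a contraction $\vm Z'$. Every such $\vm Z$ is itself a contraction, as is seen by adding the rank-one term back to the block matrix. The probability of the event is therefore the Jacobian of $\vm Z'\mapsto\vm Z$, which is \eqref{eq:F}. If $j_1=0$, then $Y_2=0$ and $q=Y_1$, in agreement with \eqref{eq:F}; the case $j_2=0$ is symmetric.
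\end{proof}

\begin{proof}[Proof of part (a)]
Problem \eqref{eq:tstar} is a linear program over the polytope in $\ker\vm D$ on which the denominator is at most one. The kernel has dimension $M$, so a vertex has at least $M-1$ zeros outside the support of $\vm x$. As any $M$ columns are independent, it has exactly $M+1$ non-zero entries, and these include the support.

Call a set of $M+1$ columns containing the support, together with a sign for its null vector $(\vm n_1,\vm n_2)$, a \emph{candidate}. Its value in \eqref{eq:tstar} is $t$. The number of candidates with $a_i$ columns in block $i$ is the coefficient in \eqref{eq:exact}, including the factor $2$. Almost surely $t\ne0$, and changing the sign negates $t$, so $t_\star>0$.

For a candidate with $t>0$, put $b_{il}=w_i$ on the support and $b_{il}=w_it\operatorname{sgn}n_{il}$ on its other columns. Then $\vm b_i^\tr\vm n_i=\sqrt Mp_i$ and $\|\vm b_i\|^2=ML_i(a_i/M)$, so Lemma~\ref{lem:matrix} applies. The vector $\vm v$ is the usual dual certificate \cite{Fuchs}. By complementary slackness, the candidate is optimal if and only if the remaining $j_i$ entries of $\vm O_i^\tr\vm v$ lie in $[-w_it,w_it]$ for $i=1,2$. If they lie in the interior, it is the only optimum.

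These entries have squared norm $\|\vm v\|^2-\|\vm b_i\|^2=MX_i$. Rotating the remaining columns within each block preserves the Haar measure and leaves $\vm D_1,\vm D_2,\vm v$ unchanged. The two vectors of remaining entries are thus conditionally independent and uniform on their spheres, and the conditional probability of optimality is the product in \eqref{eq:exact}.

The boundary of the cube has probability zero. This is clear for $j_i\ge2$. If $j_i=1$, then $j_{i'}\ge1$, and $X_i$ has no atom in $(0,\infty)$ by \eqref{eq:F}. Hence exactly one candidate is optimal almost surely, and summing over candidates gives \eqref{eq:exact}.
\end{proof}

The same sum, with any further event in $(a_1,\vm n_1,\vm n_2,q)$ inserted, gives the joint law of these variables for the optimal candidate.

\section{Scalar Equations}\label{app:scalar}

Write $z=\sqrt s\,g$ with $g$ standard Gaussian. Gaussian integration by parts gives
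\begin{equation}\label{eq:stein}
\E_i[zh]=s\delta_i,\qquad \partial_sd_i=\delta_i,\qquad 0<2s\,\partial_s\delta_i<1-\delta_i .
\end{equation}
For the last inequality, note that $1-\delta_i-2s\,\partial_s\delta_i=\E_i[g^2\ind\{h=0\}]$.

\begin{lemma}\label{lem:compare}
Let $(s_1,s_2,t)$ solve \eqref{eq:fp}. Let $(\tilde s_1,\tilde s_2,\tilde t)$ be another positive triple, whose quantities are marked by tildes, such that
\[
\sum_i\frac{\tilde s_i\tilde\delta_i-\tilde d_i}{\tilde d_i^{1/2}}=0,\qquad
\Psi:=\sum_i\frac{\tilde s_i\tilde\delta_i^2}{\tilde d_i}\ge1 .
\]
If $t\le\tilde t$, then $\Psi=1$, $t=\tilde t$, and $s_i\ge\tilde s_i$ for $i=1,2$.
\end{lemma}

\begin{proof}
Use the same $g$ and type for both triples. Put $\nu_i=\tilde h/\tilde d_i^{1/2}$ and $c_i=\E_i[g\nu_i]>0$. The hypotheses say that $\sum_i\E_i[\tilde u\nu_i]=0$ and $c_1^2+c_2^2=\Psi\ge1$. By \eqref{eq:fp} and \eqref{eq:stein}, $\E_i[gu]=\delta_{i'}\sqrt{s_i}$, and the part of $u$ orthogonal to $g$ has norm $(d_i-s_i\delta_i^2)^{1/2}=\delta_i\sqrt{s_{i'}}$. The Cauchy--Schwarz inequality yields
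\[
\sum_i\E_i[u\nu_i]\ge\sum_i\delta_i\sqrt{s_{i'}}\Big(c_{i'}-\sqrt{1-c_i^2}\Big)\ge0 .
\]
On the other hand, $t\le\tilde t$ gives $u\nu_i\le\tilde u\nu_i$ pointwise, so the left side is at most zero. Thus $\Psi=1$, and $u=\tilde u$ almost everywhere on $\{\tilde h\ne0\}$. The latter forces $t=\tilde t$ and $s_i\ge\tilde s_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
\emph{Uniqueness.} Every solution of \eqref{eq:fp} satisfies the hypotheses on the second triple in Lemma~\ref{lem:compare}. Two solutions therefore have the same $t$, and applying the lemma in both orders shows that they coincide.

\emph{Existence.} Assume by symmetry that $\rho_2>0$. For $\lambda\in(\rho_1,1-\rho_2)$, the equations $\delta_i=\lambda_i$ determine $k_i=s_i/t^2$. Then $d_i=\rho_iw_i^2+m_is_i$, where
\[
m_i=\rho_i+(1-\rho_i)\E\big(|g|-w_i/\sqrt{k_i}\big)_+^2 .
\]
Since $\lambda_i=\rho_i+(1-\rho_i)\E\big[|g|(|g|-w_i/\sqrt{k_i})_+\big]$, we have $\lambda_i^2<m_i<\lambda_i$. The remaining equations are
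\[
\rho_iw_i^2/t^2=G_i:=\lambda_i^2(k_1+k_2)-m_ik_i .
\]
As $\sum_iG_i/\lambda_i>0$, any zero of $\rho_2w_2^2G_1-\rho_1w_1^2G_2$ gives a solution with $t>0$. When $\lambda_2\downarrow\rho_2$, we have $k_2\to0$ and eventually $G_1<0<G_2$, so this function is negative. At the other end it is positive. For $\rho_1>0$ this follows by symmetry. For $\rho_1=0$ it follows because $k_1\to0$ while $\lambda_1^2k_2$ has a positive limit. Hence a zero exists.

\emph{Smoothness.} Consider the map from $(\lambda,s_1,s_2,t)$ to
\begin{equation}\label{eq:coords}
\varepsilon_i=\lambda_i-\delta_i,\qquad e_i=\lambda_i^2(s_1+s_2)-d_i,\qquad i=1,2 .
\end{equation}
At the solution, \eqref{eq:stein} gives
\begin{equation}\label{eq:linear}
\sum_i\dd e_i/\delta_i=\gamma\,\dd t .
\end{equation}
A vector in the kernel of the differential thus has $\dd t=0$, $\dd s_i=\dd\lambda_i/\partial_s\delta_i$, and
\[
0=\frac{\dd e_1}{\delta_1}=\sum_i\Big(2s_i-\frac{1-\delta_i}{\partial_s\delta_i}\Big)\dd\lambda .
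\]
The coefficient is negative by \eqref{eq:stein}, so the differential is invertible and the implicit function theorem applies. Including $\rho_i$ in the differentiation gives $\gamma\,\partial t_0/\partial\rho_i=\delta_i^{-1}\partial d_i/\partial\rho_i>0$.
\end{proof}

\begin{proof}[Proof of the Corollary]
If $\rho_1=\rho_2$, then $\hat\chi_1=\hat\chi_2$, and $(\hat\chi_1,\hat\chi_2,1)$ solves \eqref{eq:fp}.

Let $\rho_1\ne\rho_2$, so that $\hat\chi_1\ne\hat\chi_2$, and evaluate all functions at $t=1$. At $s=\hat\chi_i$ we have $\E_iu^2=s-2s\delta_i+d_i=d_i$. Consequently
\[
d_i(\hat\chi_i)=\tfrac12+\tfrac12\E\big[z^2\,\big|\,|z|<1\big],
\]
which is strictly increasing in $\hat\chi_i$. The numbers $d_i(\hat\chi_i)$ are therefore distinct and exceed $1/2$.

For $d\ge1/2>\max_i\rho_i$, define $\tilde s_i$ by $d_i(\tilde s_i)=d$. Then $(\tilde s_1,\tilde s_2)\ne(\hat\chi_1,\hat\chi_2)$. By \eqref{eq:stein} and \eqref{eq:replica}, the strictly convex function $\sum_i[d_i(s_i)-s_i/2]$ has minimum zero at $(\hat\chi_1,\hat\chi_2)$. Hence $\tilde s_1+\tilde s_2<4d$.

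At $d=1/2$ we have $\tilde\delta_i<1/2$, so $\sum_i(\tilde s_i\tilde\delta_i-d)<0$. For large $d$ this sum is positive, since $s\delta_i-d_i=-\rho_i+(1-\rho_i)\E(|z|-1)_+$. Choose $d$ where it vanishes. By the Cauchy--Schwarz inequality,
\[
\Psi\ge\frac{(\sum_i\tilde s_i\tilde\delta_i)^2}{d(\tilde s_1+\tilde s_2)}=\frac{4d}{\tilde s_1+\tilde s_2}>1 .
\]
Lemma~\ref{lem:compare} with $\tilde t=1$ now excludes $t_0\le1$. The exponential decay follows from part (c) and the continuity of $t_0$.
\end{proof}

\section{Large System Limit}\label{app:limit}

Let $\omega_\star=(a_1/M,p,q,t)$ denote the variables of the optimal candidate. Set $J=\infty$ when $\lambda\notin[\rho_1,1-\rho_2]$.

\subsection{The Zero of the Rate Function}

For $0<\lambda<1$, the relations
\[
p=\frac{\lambda_2s_1-\lambda_1s_2}{\sqrt{s_1+s_2}},\qquad q=\frac{s_1s_2}{s_1+s_2}
\]
define a diffeomorphism between $(s_1,s_2)\in(0,\infty)^2$ and $(p,q)\in\R\times(0,\infty)$. Indeed, $p/\sqrt q$ is a function of $s_1/s_2$ with positive derivative and range $\R$.

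Let $\vm\Xi=(\ind\{h\ne0\},u^2,uh,h^2)$, and let $\Lambda_i(\vm\theta)$ be the average over the type of $\log\int\e^{\vm\theta^\tr\vm\Xi}\dd z$. Minimizing first over $\theta_1$ shows that
\[
\mathsf A_i+\mathsf B_i+\mathsf C_i=\inf_{\vm\theta:\,\theta_4<0}\{\Lambda_i(\vm\theta)-\vm\theta^\tr\vm m\},\qquad \vm m=(\lambda_i,R,p_i,1).
\]
Replacing $\vm m$ by $(\lambda_i,R,\alpha p_i,\alpha^2)$ rescales $h$ and adds $\lambda_i\log\alpha$. For $\alpha=\lambda_i\sqrt{s_1+s_2}$, the new vector prescribes the mean $s_i$ for $z^2$ and the mean $\lambda_is_i$ for $zh$. Replacing $\dd z$ by the law $\mathcal N(0,s_i)$ then subtracts $\frac12\log(2\pi\e s_i)$. Summed over $i$, these changes account exactly for the first three terms of \eqref{eq:J}. Thus
\begin{equation}\label{eq:cramer}
J(\omega)=\sum_i\Lambda_i^*\big(\lambda_i,\ \lambda_i^2(s_1+s_2),\ s_i,\ 0\big),
\end{equation}
where $\Lambda_i^*$ is the Legendre transform of the type-averaged cumulant generating function of
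\[
\big(\ind\{h\ne0\},\ h^2,\ z^2,\ \psi\big),\qquad \psi=zh-s_i\ind\{h\ne0\},\quad z\sim\mathcal N(0,s_i).
\]
This vector has mean $(\delta_i,d_i,s_i,0)$, and its covariance is non-singular already for type off. Hence $J\ge0$, with equality exactly when the four quantities \eqref{eq:coords} vanish.

If $\lambda_1=0$, finiteness of $J$ forces $p=0$. Then $\mathsf B_1=\mathsf C_1=\mathsf C_2=0$, $\mathsf A_2\le0$, $\mathsf B_2\le\frac12\log(2\pi\e)$ and $\mathsf A_1<\frac12\log(2\pi\e q)$, so $J>0$. The case $\lambda_2=0$ is symmetric. By Lemma~\ref{lem:scalar}, $J$ has a unique zero $\omega_0$, and its last coordinate is $t_0$.

\subsection{Upper Bound}

For $0<\eta<1$, let $\mathcal B$ be the event that the optimal candidate has
\[
\zeta_1+\zeta_2<\eta,\qquad\text{or}\quad q<\eta,\qquad\text{or}\quad F(q)<\eta^M .
\]
We claim that for every $\ell$ there is an $\eta$ such that, for large $M$,
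\begin{equation}\label{eq:tight}
\Pp(\mathcal B)\le\e^{-\ell M}.
\end{equation}
The coefficients in \eqref{eq:exact} sum to at most $2\cdot4^M$, so it suffices to bound the three events for a fixed candidate. Take $c>0$ with $c\le\rho_1+\rho_2\le1-c$.
\begin{itemize}
\item Some $\vm n_i$ has at least $cM/2$ entries outside the support. Any $k=\lfloor cM/4\rfloor$ of them have joint density at most $M^{k/2}$. The volume of the $l_1$-ball then bounds the probability of the first event by $(C\eta)^k$.
\item Some $K_i$ is at least $cM/2$. We have $q\ge Y_i\ge w_i^2\rho_i\sin^2\varphi$, where $\varphi$ is the angle between the first $K_i$ entries of $\vm n_i$ and the all-ones vector. Since $\sin^2\varphi$ has the $\mathrm{Beta}(\frac{K_i-1}2,\frac12)$ law, the second event has probability at most $(C\eta)^{(K_i-1)/2}$.
\item Given $(\vm n_1,\vm n_2)$, the variable $F(q)$ is uniform or identically one. The third event has probability at most $\eta^M$.
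\end{itemize}
This proves \eqref{eq:tight}. Outside $\mathcal B$ we have $t\le(w_1+w_2)/\eta$, and optimality gives $X_i\le w_i^2t^2$. Hence $p$ and $q$ are bounded, and $\eta^M\le F(q)\le(\max_iw_i^2t^2/\eta)^{(M-1)/2}$ bounds $t$ from below. So $\omega_\star$ lies in a fixed compact subset of $[0,1]\times\R\times(0,\infty)^2$.

Let $\beta_k$ be the volume of the unit ball of $\R^k$, and define
\[
V_i=\beta_{j_i}(MX_i)^{j_i/2}\,U_{j_i}\Big(\frac{MX_i}{w_i^2t^2}\Big),\qquad
\pi_i(\mathcal I)=\beta_{a_i}M^{a_i/2}\,\Pp(\xi_i+t^\circ\zeta_i\in\mathcal I),
\]
where $t^\circ$ is fixed and $\vm n_i$ is uniform. The product in \eqref{eq:exact} equals
\begin{equation}\label{eq:product}
\frac{V_1V_2}{\beta_{j_1}\beta_{j_2}(Mq)^{(M-1)/2}F(q)} .
\end{equation}
By Stirling's formula, uniformly in $a_1=\lambda M$ and locally uniformly in $q$,
\begin{equation}\label{eq:stirling}
\frac1M\log\frac{\prod_i\binom{M-K_i}{j_i}}{q^{(M-1)/2}M^M\prod_i\beta_{j_i}\beta_{a_i}}
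=\mathsf C_1+\mathsf C_2-\log(2\pi\e)-H(\lambda)-\tfrac12\log q+o(1).
\end{equation}

In every positive dimension, the shell $(1-1/M)r\le\|\cdot\|^2\le r$ has at least a fraction $1/(2M)$ of the volume of its ball. Since $U_j$ is non-increasing, $V_i$ is at most $2M$ times the volume of the intersection of the shell with $r=MX_i$ and the cube $[-w_it,w_it]^{j_i}$. Therefore, for every $\theta$,
\[
V_i\le2M\e^{|\theta|X_i-\theta MX_i}\Big(\int_{-w_it}^{w_it}\e^{\theta u^2}\dd u\Big)^{j_i}.
\]
This also holds for $j_i=0$, when $X_i=0$. The shell with $r=M$ similarly bounds $M^{-1}\log\pi_i([p_i-\epsilon,p_i+\epsilon])$ by the expression minimized in $\mathsf B_i$, at any fixed $(\theta,\vartheta)$, plus $|\theta|\epsilon+o(1)$.

Fix $\omega^\circ$, with last coordinate $t^\circ$. For a candidate whose variables are within $\epsilon$ of $\omega^\circ$, the independent events $|\xi_i+t^\circ\zeta_i-p_i^\circ|\le C\epsilon$ both occur. The conditional mean of $\ind\{F(q)\ge\eta^M\}/F(q)$ is $O(M)$. Insert \eqref{eq:product}, \eqref{eq:stirling} and the two bounds into \eqref{eq:exact}, let $M\to\infty$ and $\epsilon\to0$, and then optimize the multipliers. This gives
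\begin{equation}\label{eq:upper}
\lim_{\epsilon\to0}\limsup_{M\to\infty}\frac1M\log\Pp\big(|\omega_\star-\omega^\circ|<\epsilon,\ \mathcal B^c\big)\le-J(\omega^\circ).
\end{equation}
By compactness and \eqref{eq:tight}, $\omega_\star$ lies in any given neighborhood of $\omega_0$ except with exponentially small probability. In the same way,
\begin{equation}\label{eq:near1}
\lim_{\epsilon\to0}\limsup_{M\to\infty}\frac1M\log\Pp(|t_\star-1|\le\epsilon)\le-I .
\end{equation}

\subsection{Proof of Part (b)}

We use the local limit theorem in the following form \cite[\S19]{BR}. Let $m$ independent vectors in $\R^k$ have uniformly bounded moments of each order, uniformly non-singular covariances, and characteristic functions that are uniformly $O(|\theta|^{-1/2})$. Within a bounded distance of its mean, their sum has density $(2\pi)^{-k/2}(\det\vm\Sigma)^{-1/2}(1+O(m^{-1/2}))$, where $\vm\Sigma$ is its covariance.

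Work near $\omega_0$, where $j_i$ and $a_i-K_i$ are of order $M$, and $X_i,Y_i$ are bounded away from zero. For fixed $t$, let $f_i$ be the density of $\xi_i+t\zeta_i$, and let $f_i^\sharp$ be that density weighted by $\zeta_i$. A change of variables shows that $(t,p)$ has density
\[
f_1^\sharp(p)f_2(-p)+f_1(p)f_2^\sharp(-p)
\]
for a fixed candidate. Moreover $F'(q)/F(q)=\sum_ij_iY_i/(2qX_i)$.

In polar coordinates, $j_iV_i/(2MX_i)$ is the density at $MX_i$ of $\|\vm u\|^2$ under Lebesgue measure on $[-w_it,w_it]^{j_i}$. Likewise, $\frac12a_i\beta_{a_i}M^{a_i/2-2}f_i(p_i)$ is the density at $(Mp_i,M)$ of
\[
\Big(w_i\sum_{l\le K_i}h_l+w_it\sum_{l>K_i}|h_l|,\ \|\vm h\|^2\Big)
\]
under Lebesgue measure on $\R^{a_i}$. By exchangeability, the same holds for $f_i^\sharp$ with the weight $(a_i-K_i)w_i|h_{a_i}|/M$, which alters only one summand.

Tilt these measures by the minimizers in $\mathsf A_i$ and $\mathsf B_i$. At $\omega_0$ the minimizers exist: by \eqref{eq:cramer}, the tilted laws are the pieces of $\mathcal N(0,s_i)$, with $h$ rescaled. The Hessians are positive definite, so the minimizers exist and are smooth for nearby $(\omega,\rho_1,\rho_2)$, also at $\rho_i=0$. The tilted laws have Gaussian tails, and van der Corput's lemma for quadratic phases gives the required decay of their characteristic functions.

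The local limit theorem and Stirling's formula now show that, near $\omega_0$, the law of $\omega_\star$ on $M^{-1}\mathbb Z\times\R^3$ has density
\[
c_M\,\phi(\omega)\,\e^{-MJ(\omega)}\big(1+O(M^{-1/2})\big).
\]
Here $c_M$ is a constant, $J$ is evaluated at $\rho_i=K_i/M$, and $\phi$ is positive and smooth in $(\omega,\rho_1,\rho_2)$. The shift $a_2/M-\lambda_2=1/M$ is absorbed into $\phi$.

The quantities \eqref{eq:coords} are local coordinates at $\omega_0$. By \eqref{eq:cramer}, up to third-order terms,
\[
J=\tfrac12\sum_i(\varepsilon_i,e_i)\,\vm\Sigma_i^{-1}(\varepsilon_i,e_i)^\tr,
\]
where $\vm\Sigma_i\succ0$ is the covariance of $(\ind\{h\ne0\},h^2)$ after linear regression on $(z^2,\psi)$. Thus the Hessian of $J$ is positive definite.

Replace $\phi$ by $\phi(\omega_0)$ and $J$ by its quadratic Taylor polynomial in $\omega$. The errors $O(|\omega-\omega_0|+M|\omega-\omega_0|^3)$, integrated against a Gaussian bound, change the normalized law by $O(M^{-1/2})$ in total variation. By Poisson summation, summing the Gaussian weight over $\lambda\in M^{-1}\mathbb Z$ agrees with integration up to an exponentially small relative error. So $t_\star$ is within $O(M^{-1/2})$ of a Gaussian law with mean $t_0$. By \eqref{eq:linear}, its variance is
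\begin{equation}\label{eq:var}
\frac1{M\gamma^2}\sum_i\frac{(\vm\Sigma_i)_{22}}{\delta_i^2}>0 .
\end{equation}

It remains to evaluate this sum. Gaussian integration by parts within each type gives
\begin{gather*}
\Var_i(z^2)=2s_i^2,\qquad \Cov_i(h^2,z^2)=\Cov_i(\psi,z^2)=2s_i^2\delta_i,\\
\Cov_i(h^2,\psi)=2s_id_i,\qquad \Var_i(\psi)=s_id_i+s_i^2\delta_i .
\end{gather*}
Regressing first on $z^2$ and then on $\psi$, and using \eqref{eq:fp}, we obtain
\[
\frac{(\vm\Sigma_i)_{22}}{\delta_i^2}=\frac{\Var_i(h^2)}{\delta_i^2}-2s_i^2-4s_1s_2\,\frac{\delta_is_{i'}}{\delta_1s_2+\delta_2s_1}.
\]
Summing over $i$ turns \eqref{eq:var} into $\sigma^2/M$. \qed

\subsection{Proof of Part (c)}

\emph{Reduction to regular points.} Call a point with $t=1$ \emph{regular} if, for $i=1,2$,
\[
\lambda_i>\rho_i,\qquad L_i(\lambda_i)<R<L_i(1),\qquad -w_i\sqrt{\rho_i}<p_i<\sqrt{L_i(\lambda_i)} .
\]
In the coordinates $(\lambda,R,p)$ these constraints are convex, and $\sum_i(\mathsf A_i+\mathsf B_i+\mathsf C_i)$ is concave. The constraints describe the interiors of the possible ranges of the moments. So this function is finite at regular points, and its finiteness requires the non-strict inequalities, with those on $R$ strict whenever $\lambda_i<1$.

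Suppose that $J$ is finite at some point with $t=1$. At least one $\lambda_i$ is below one, so $L_1(\lambda_1)<L_2(1)$ and $L_2(\lambda_2)<L_1(1)$. A regular point is then obtained by perturbing $\lambda$, choosing $R$ between $\max_iL_i(\lambda_i)$ and $\min_iL_i(1)$, and taking a small $p$ of suitable sign. The open segment between the two points consists of regular points. By concavity, and continuity of $H(\lambda)+\frac12\log q$, it follows that $I$ is the infimum of $J$ over regular points.

\emph{Lower bound.} Fix a regular point $\omega^\circ$, and keep one term of \eqref{eq:exact} with $a_1/M\to\lambda^\circ$. Near $\omega^\circ$ the infimum in $\mathsf A_i$ is attained, so the tilting argument above gives $M^{-1}\log V_i=\mathsf A_i+o(1)$ uniformly. Write $\vm n_i$ as a normalized Gaussian vector, and apply Cram\'er's theorem in $\R^2$ \cite{DZ} to its two groups of coordinates; a group of size $o(M)$ is negligible. For any open interval $\mathcal I$, this gives
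\[
\liminf_{M\to\infty} M^{-1}\log\pi_i(\mathcal I)\ge\sup_{p_i\in\mathcal I}\mathsf B_i .
\]
Here $\mathsf B_i$ is continuous near $p_i^\circ$, being finite and concave there.

Restrict the expectation in \eqref{eq:exact} to $\xi_i+\zeta_i\in(p_i^\circ-\epsilon,p_i^\circ)$ for both $i$, to $\zeta_1+\zeta_2\ge\eta$, and to $|q-q^\circ|<\epsilon$. By the proof of \eqref{eq:tight}, the restriction on $\zeta_1+\zeta_2$ is negligible for a small $\eta$ that does not depend on $\epsilon$. On this event $1<t<1+2\epsilon/\eta$, and the integral of $\dd F/F$ is bounded below because $Y_i>0$. Using \eqref{eq:product} and \eqref{eq:stirling} and letting $\epsilon\to0$, we find
\[
\liminf_{M\to\infty} M^{-1}\log\Pp(t_\star>1)\ge-J(\omega^\circ).
\]
The intervals $(p_i^\circ,p_i^\circ+\epsilon)$ give the same bound for $\Pp(t_\star<1)$. Optimizing over $\omega^\circ$ bounds both lower limits below by $-I$.

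\emph{Upper bound.} We show that the less likely outcome is dominated by values of $t_\star$ near one. Negating a column outside the support changes neither $t_\star$ nor $\mathcal B$, so we may take $\vm O$ uniform on $SO(M)$. This manifold has Ricci curvature $(M-2)/4$ in the Frobenius metric. By the isoperimetric inequality of Bakry and Ledoux \cite{BL}, the $r$-neighborhood of a set of measure $Q(y)$ has measure at least $Q(y-r\sqrt{M-2}/2)$. Consequently, for fixed $r$ and large $M$, if the neighborhood has measure at most $3/4$, then the set has at most half the measure of its neighborhood.

Let $\vm O\notin\mathcal B$ have optimal null vector $(-\vm O\vm n_2,\vm n_2)$, where $\vm n_2$ is padded with zeros, and let $\vm O'$ be within distance $r$ of $\vm O$. The vector $(-\vm O'\vm n_2,\vm n_2)$ is a null vector for $\vm O'$, and it changes the numerator and denominator of \eqref{eq:tstar} by at most $w_1r\sqrt M$. The denominator was at least $\eta\sqrt M$. Hence $t_\star(\vm O')>t_\star(\vm O)-\epsilon$ for a suitable $r=r(\epsilon,\eta)>0$.

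The $r$-neighborhood of $\{t_\star>1+\epsilon\}\setminus\mathcal B$ therefore lies in $\{t_\star\ge1\}$, and that of $\{t_\star<1-\epsilon\}$ lies in $\{t_\star<1\}\cup\mathcal B$, up to null sets. Use the first inclusion when $P_M\ge1/2$ and the second otherwise. For large $M$ this yields
\[
\min\{P_M,1-P_M\}\le2\,\Pp(|t_\star-1|\le\epsilon)+2\,\Pp(\mathcal B).
\]
Together with \eqref{eq:tight}, \eqref{eq:near1} and the lower bound, this proves \eqref{eq:exponent}. Finally, $t_\star$ concentrates exponentially at $t_0$ by \eqref{eq:upper}. For $t_0\ne1$, this identifies the less likely outcome and shows that $I>0$. \qed

\end{document}
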